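# Momentum Turns a Convex Reasoning Layer into a Deep Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning layer runs $k$ steps of an optimization algorithm on a learned energy. Chen, Zhang, Reisinger and Song explained the behavior of such layers on quadratic energies through the convergence and stability of the algorithm, and left general energies open. We determine the depth these layers need on smooth strongly convex energies, and find that convergence rates do not govern it.

Our main theorem says that Nesterov's method, with its standard parameters, evaluates any deep ReLU network exactly while minimizing a regularized sum of squared ReLUs of comparable size. The number of steps is linear in the depth of the network and logarithmic in its size and norms. The minimizer of the energy does not depend on the input.

We also prove a dichotomy for stationary first-order methods. A target with Lipschitz constant $\Lambda$ needs depth $\Theta(\Lambda^2)$ if a Toeplitz matrix attached to the method is positive semidefinite, and depth $\Theta(\log\Lambda)$ otherwise. For Nesterov momentum with step size $1/L$, the transition is at $\beta=1/3$. Gradient descent and contractive recurrent networks are on the slow side.

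## 1 Introduction

Many learning systems pair a neural module, which reads the input, with a reasoning module, which minimizes an energy built from what was read [2, 3]. The minimization is often a fixed number $k$ of steps of an iterative algorithm, and the system is trained end to end. The designer must choose the algorithm and the depth.

Chen, Zhang, Reisinger and Song [1] began the theory of this choice. They bounded the approximation error of the hybrid model using the convergence rate of the algorithm, and its generalization gap using convergence, stability and sensitivity. In their account, Nesterov's method (NAG) approximates better than gradient descent (GD) because it gets closer to the minimizer, and a recurrent network (RNN) is more expressive than both.

Their proofs require a quadratic energy, and they expect the conclusions to extend further. Their approximation bound is also one-sided: training may select an energy whose $k$-th iterate is useful although its minimizer is not. We therefore ask:

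> *When the energy is convex but otherwise free, how many steps does each algorithm need to compute a given function?*

Convergence rates suggest that NAG saves a square root over GD. We prove that the saving is exponential.

**Summary of results.**

- **What can a convex layer compute?** NAG on a convex energy with one hidden layer runs an arbitrary deep ReLU network, exactly and with no loss of output scale (Theorem 4.1).
- **Which algorithm?** For every bounded target with Lipschitz constant $\Lambda\ge2$, the least depth is $\Theta(\Lambda^2)$ for GD and $\Theta(\log\Lambda)$ for NAG. Every stationary method falls into one of these two classes, according to an explicit test (Theorem 4.2).
- **What depth?** A layer can have zero error at its training depth while its minimizer ignores the input. Further iterations then erase the answer (Section 4).
- **What if RNN?** The stable RNN layers of [1] need depth $\Theta(\Lambda^2)$, exponentially more than NAG (Proposition 6.1).
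- **Learning.** The gap reappears in sample complexity and in the time needed to learn Boolean tasks (Sections 5 and 7).

**Contributions and limitations.** To our knowledge, these are the first matching depth bounds for convex reasoning layers that hold for every target and at unrestricted width. The constructions use auxiliary variables, exact arithmetic and large constants. We do not claim that training finds them. For stationary methods on the fast side of the dichotomy we control only the depth, whereas for NAG we also control the size and scale of the energy. General time-varying schedules are not classified.

**Related theoretical works.** Minimizers of parametric convex programs are known to be very expressive [2, 5, 6, 7]. Liu, Ding, Osher and Yin [8] identify the fixed-point maps of regular implicit models with the locally Lipschitz maps. These theorems concern the limit of the iteration. In our setting, a minimizer with Lipschitz constant $\Lambda$ requires a condition number of at least $4\Lambda^2$, at which the convergence guarantee of NAG calls for order $\Lambda$ steps. Brauer et al. [9] study finitely unrolled GD in a quadratic model.

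The closest idea is due to Attia and Koren [10]. They showed that two nearby runs of NAG on a one-dimensional convex function can separate exponentially, by letting the iterate travel along a slope and placing curvature where it arrives at chosen times. We borrow this idea. Their lower bound levels off at the length of one gradient step, which is order $k^{-2}$ on our output scale. We need to compose nonlinear maps for all inputs at once, using a small energy, and to deliver the result at full scale.

Our Toeplitz test is the classical circle criterion, used for optimization methods in [11]. Its stable side extends the nonexpansiveness of GD used in [12]. Its unstable side uses smooth convex interpolation [13] and planar rotations, which also appear in [14].

## 2 Setting: Convex Energies as Reasoning Modules

**Problem setting.** The neural module produces a feature vector $x$ in a subset $\mathcal X$ of the unit ball of $\mathbb R^m$. An energy is *admissible* if
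$$E(x,y)=\tfrac{\mu}{2}\|y\|^2+W(x,y),\qquad y\in\mathbb R^d,\quad 0<\mu<1,$$
where $W$ is convex on $\mathbb R^m\times\mathbb R^d$ and has a $(1-\mu)$-Lipschitz gradient. The smoothness constant is thus normalized to $L=1$. After scaling, examples include least squares with a smooth convex regularizer, penalized convex programs whose right-hand side is predicted by a network, and smooth input convex networks [4].

The hybrid model is
$$x\mapsto R\,\mathtt{Alg}^k(E(x,\cdot)).$$
The algorithm starts at $0$, and the linear readout satisfies $\|R\|\le1$. The *scale* of the energy is
$$M=\sup_{x\in\mathcal X}\|\nabla_yE(x,0)\|/\mu .$$
It bounds the norm of the minimizer and corresponds to the constant $M$ of [1].

A *target* is a Lipschitz map $f$ from $\mathcal X$ to the unit ball of $\mathbb R^p$. Put $\Lambda(f)=\max\{2,\operatorname{Lip}f\}$. Let $\operatorname{depth}_{\mathtt{Alg}}(f)$ be the least $k\ge1$ for which some model equals $f$ on $\mathcal X$, with $d,\mu,W,R$ all free.

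Write $\Delta$ for the difference between the values of a quantity at two points. Let $g$ be the $y$-gradient of a jointly convex, $1$-smooth function. Cocoercivity of the full gradient, together with $\langle u,\Delta x\rangle-\|u\|^2\le\frac14\|\Delta x\|^2$, gives
$$\|\Delta g\|^2-\langle\Delta g,\Delta y\rangle\le\tfrac14\|\Delta x\|^2. \tag{1}$$
At a minimizer of $E(x,\cdot)$ we have $\nabla_yW=-\mu y$. Applying (1) to $W$ shows that the minimizer is $\frac1{2\sqrt\mu}$-Lipschitz in $x$.

## 3 Properties of Algorithms

**(I) NAG** is defined as in [1]. With step size $\phi\in(0,1]$ and $y_0=z_0=0$,
$$y_{t+1}=z_t-\phi\nabla_yE(x,z_t),\qquad z_{t+1}=y_{t+1}+\frac{1-\sqrt{\mu\phi}}{1+\sqrt{\mu\phi}}\,(y_{t+1}-y_t).$$
Its output is $y_k$. Note that its momentum depends on $\mu$.

**(II) A stationary method** is given by fixed weights $(a_j)_{j\ge1}$ with $0<a_{\min}\le a_j\le a_{\max}<\infty$. It computes
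$$z_t=-\sum_{s=0}^{t-1}a_{t-s}\nabla_yE(x,z_s)$$
and outputs $z_k$.

**(III) Passivity.** Let $T$ be the infinite symmetric Toeplitz matrix with $T_{tt}=2$ and $T_{st}=a_{|s-t|}$ for $s\ne t$. The method is *passive* if all finite sections of $T$ are positive semidefinite. By the Carathéodory–Toeplitz theorem [15], this is equivalent to
$$\operatorname{Re}\hat a(\omega)\ge-1\quad\text{for all }|\omega|<1,\qquad \hat a(\omega):=\sum_{j\ge1}a_j\omega^j. \tag{2}$$

**Lemma 3.1 (Passivity ⇒ Slow Growth).** *A depth-$k$ model is $\sqrt k$-Lipschitz if its algorithm is passive. It is $(1+a_{\max})^k$-Lipschitz for any stationary method, and $7^k$-Lipschitz for NAG.*

**Momentum methods.** For fixed $\phi>0$ and $0\le\nu\le\beta<1$, the iteration
$$z_t=y_t+\nu(y_t-y_{t-1}),\qquad y_{t+1}=y_t+\beta(y_t-y_{t-1})-\phi\nabla_yE(x,z_t),$$
started from $y_{-1}=y_0=0$, is stationary.

**Lemma 3.2 (The Passive Region).** *This method is passive if and only if*
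$$\phi\,\bigl(1+\beta-2\nu(1-\beta)\bigr)\le2(1-\beta)^2 .$$

| Method | Passive exactly when | At $\phi=1$ |
|---|---|---|
| GD ($\beta=\nu=0$) | $\phi\le2$ | passive |
| Heavy ball ($\nu=0$) | $\phi(1+\beta)\le2(1-\beta)^2$ | $\beta\le(5-\sqrt{17})/4$ |
| Nesterov momentum ($\nu=\beta$) | $\phi(1-\beta+2\beta^2)\le2(1-\beta)^2$ | $\beta\le1/3$ |

*Table 1: Passive regions. Proofs for this section are in Appendix A.*

## 4 Approximation Ability

We use a class of networks that contains the ReLU networks. A *unit* is a map
$$\sigma_{\mathcal C}(\xi)=\xi-\operatorname{Proj}_{\mathcal C}(\xi),$$
where $\mathcal C$ is a nonempty closed convex set. The half-line $(-\infty,-b]$ gives the ReLU $(\xi+b)_+$. The point $\{-b\}$ gives the *linear unit* $\xi+b$.

A network with $D$ layers computes $s_D$ from
$$s_0=x,\qquad s_j=\sigma_{\mathcal C_j}(A_js_{j-1}),$$
where $\mathcal C_j$ is the product of the sets of the units in layer $j$. Let $N$ be the total number of units, and put
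$$H=\max\Bigl\{1,\sup_{j,\,x\in\mathcal X}\|s_j\|\Bigr\},\qquad P=\prod_{j=1}^D\max\{1,\|A_j\|\}.$$

**Main Result.**

**Theorem 4.1 (Convex Energy + NAG ⇒ Deep Network).** *For each $\phi\in(0,1]$ there is a constant $C$ with the following property. Let a target $f$ be computed by a network as above, and let $n\ge C\,(D+\log(2NHP))$ be an integer. Then there are an admissible energy $E$, with $\mu=1/(\phi n^2)$ and scale $M\le C$, and a readout $R$, such that for all $x\in\mathcal X$ and all $k\ge0$,*
$$R\,\mathtt{NAG}^k_\phi(E(x,\cdot))=\frac{(k-n)_+}{n}\Bigl(1-\frac1n\Bigr)^{k-2n}f(x). \tag{3}$$
*In particular, the model equals $f$ at depth $2n$. The minimizer of $E(x,\cdot)$ is the same for all $x\in\mathcal X$.*

*If the output is scalar and every unit is a ReLU or a scalar linear unit, one can take*
$$E(x,y)=\tfrac\mu2\|y\|^2+b^\top y+\tfrac12\|(Ay+Bx+c)_+\|^2, \tag{4}$$
*where $A$ has $O(N+\log(2NHP))$ rows and columns.*

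The energy (4) is the penalty form of a quadratic program with linear inequality constraints. Its gradient is a network with one hidden layer, so all the depth is supplied by the algorithm.

*Proof Sketch.* Each network layer receives its own block of variables, called a register. We want the term coupling registers $j-1$ and $j$ to act during a single step. That step gives register $j$ a velocity proportional to $s_j$. The signal is attenuated in the transfer, but the register keeps moving, and a constant number of further steps recovers the loss.

A fixed convex energy cannot be switched on and off from outside. We therefore give each unit a *timer*, consisting of two variables that slide down a slope until one meets a wall. An affine function of these variables is zero at one prescribed step and strictly negative at every other step. We insert it into a convex *gate*, whose gradient then vanishes at all other steps. The gate's reaction on the timer only pushes the gate further shut.

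Timers consume scale, so we run the network at very small amplitude. Doubling stages raise the output to order $n^{-2}$. Two free motions, each lasting order $n$ steps, raise it to order $n^{-1}$ and then to order $1$. Only the last two timers need to be strong, which keeps $M$ bounded. Appendix B gives the proof. ∎

We can now determine the depth needed for every target.

**Theorem 4.2 (Two Depth Classes).** *Let $f$ be a target and $\Lambda=\Lambda(f)$. With constants depending only on the algorithm:*

1. *$\operatorname{depth}_{\mathtt{NAG}}(f)=\Theta(\log\Lambda)$;*
2. *every passive stationary method has $\operatorname{depth}(f)=\Theta(\Lambda^2)$;*
3. *every other stationary method has $\operatorname{depth}(f)=\Theta(\log\Lambda)$.*

*The lower bounds hold at every scale. The upper bounds in 1 and 2 are attained with $M=O(1)$.*

For example, let $f$ be the $D$-fold iterate of the tent map on $[0,1]$. NAG computes it in $O(D)$ steps on an energy with $O(D)$ squared ReLUs, and this order of depth is optimal. Every function uniformly within $1/4$ of $f$ has Lipschitz constant at least $2^{D-1}$. A passive method therefore needs $4^{D-1}$ steps even to approximate $f$, on an energy of any size.

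**Training depth and test depth.** For quadratic energies, Lemma 4.2 of [1] shows that a small end-to-end loss determines the energy up to the convergence error of the layer. Theorem 4.1 shows what this error can contain on convex energies.

On the quadratic $\frac\mu2\|y\|^2+b^\top y$ of scale $M$, with $\mu=1/(\phi n^2)$, the error of NAG is exactly $M(1+k/n)(1-1/n)^k$. For every $k\ge2n$, the coefficient in (3) is at least $\frac13(1+k/n)(1-1/n)^k$. So a constant fraction of this convergence error can be an arbitrary deep network. At $k=2n$ the model is exact, and as $k\to\infty$ its output tends to zero.

## 5 Generalization Ability

Theorem 4.2 places each model space between two classes of Lipschitz functions. This gives two-sided bounds on its capacity when the width is unrestricted.

Let $\mathcal X$ be the unit ball of $\mathbb R^m$. Let $\operatorname{fat}(k)$ be the fat-shattering dimension, at margin $1/2$, of the scalar models of depth at most $k$.

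**Corollary 5.1 (Momentum ⇒ Exponential Capacity).** *There are constants $c,C>0$, depending only on the algorithm, such that for $k\ge C$,*
$$(ck)^{m/2}\le\operatorname{fat}(k)\le(Ck)^{m/2}$$
*for a passive method, and*
$$e^{cmk}\le\operatorname{fat}(k)\le e^{Cmk}$$
*for NAG and for a non-passive stationary method.*

Thus convexity of the energy strongly restricts a passive layer. A NAG layer needs some further restriction, such as a bound on its size, to avoid capacity that is exponential in the depth.

## 6 Limits of RNN as a Reasoning Layer

The recurrent layers of [1] apply a multilayer perceptron to a linear combination of the iterate and the gradient. After rescaling, each cell in their stable region has the form
$$y_{t+1}=\mathcal N\bigl(W_1y_t+W_2\nabla_yE(x,y_t)\bigr),$$
where $\mathcal N$ is $1$-Lipschitz and $\|W_1+W_2Q\|\le1$ whenever $\mu I\preceq Q\preceq I$. We call every such cell *stable*, and allow it to be chosen together with the energy.

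**Proposition 6.1 (Stable RNN ⇒ No Gain over GD).** *A depth-$k$ model with a stable cell is $\sqrt k$-Lipschitz. Hence $\operatorname{depth}_{\mathtt{RNN}}(f)=\Theta(\Lambda(f)^2)$.*

The ranking suggested by the quadratic theory is therefore reversed. The best stable learned cell needs exponentially more steps than NAG with fixed parameters.

## 7 Application to Boolean Tasks

The lower bounds above use convexity and smoothness in $x$. An exponential gap remains if we replace these assumptions by the requirement that each input symbol is perceived separately.

For $x\in\{0,1\}^m$, call an energy *local* if
$$E(x,y)=\tfrac\mu2\|y\|^2+E_0(y)+\sum_{i=1}^mE_i(x_i,y)$$
and the following conditions hold:

- Every term is convex and differentiable in $y$, and $\nabla_yE_i(x_i,0)=0$ for $i\ge1$.
- There are matrices $H_i\succ0$ with $\sum_{i=0}^mH_i\preceq(1-\mu)I$ such that each $\frac12y^\top H_iy-E_i$ is convex in $y$.

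No other relation between $E_i(0,\cdot)$ and $E_i(1,\cdot)$ is required. Let $x$ be uniformly distributed, and let $x^i$ denote $x$ with bit $i$ flipped.

**Theorem 7.1 (Local Perception).**

1. *The output $F$ of a passive depth-$k$ layer on a local energy of scale $M$ satisfies*
$$\sum_{i=1}^m\mathbb E\|F(x)-F(x^i)\|^2\le256\,kM^2/a_{\min}.$$
*In particular, computing parity requires $k=\Omega(m/M^2)$.*
2. *NAG computes every $f:\{0,1\}^m\to\{\pm1\}$ in $O(\log 2m)$ steps on a local energy of scale $O(1)$. For the parity of any set of bits, $O(m)$ squared ReLUs suffice.*

This also separates the cost of learning. For scalar $F$, the sum in part 1 equals $4\sum_S|S|\hat F(S)^2$. So $F$ has Fourier weight at most $\varepsilon$ above degree $O(kM^2/\varepsilon)$. At fixed scale and accuracy, the low-degree algorithm [16] learns passive layers of any width with statistical queries in time $m^{O(k)}$.

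NAG layers of logarithmic depth and linear size contain all parities. Learning parities with statistical queries requires exponentially many queries or exponentially small tolerance [17].

## 8 Conclusion and Discussion

On convex energies, the expressive power of a reasoning layer comes from its whole trajectory. Passive algorithms and stable recurrent cells raise the Lipschitz constant of the model only as $\sqrt k$. Nesterov's method can use the same steps to run a deep network whose result never appears in the minimizer.

A designer who intends the output to be read as a minimizer should therefore check convergence directly, since a good fit and a convex energy do not certify it. Whether gradient training finds such transient computations remains open, as does the classification of general time-varying schedules.

## A Proof of Algorithm Properties

For any vectors $g_0,\dots,g_{k-1}$, put $z_t=-\sum_{s<t}a_{t-s}g_s$. Then
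$$\mathcal T(g):=\sum_{s,t<k}T_{st}\langle g_s,g_t\rangle=2\sum_{t<k}\bigl(\|g_t\|^2-\langle g_t,z_t\rangle\bigr). \tag{5}$$
Appending $g_k=z_k/2$ changes this quantity by $-\|z_k\|^2/2$. For a passive method the result is nonnegative, so
$$\|z_k\|^2\le2\,\mathcal T(g). \tag{6}$$

*Proof of Lemma 3.1.* Apply (5) and (6) to the difference of two runs. By (1), $\mathcal T(\Delta g)\le\frac k2\|\Delta x\|^2$. Hence $\|\Delta z_k\|^2\le k\|\Delta x\|^2$ for a passive method.

For the other claims, use $\|\Delta g_t\|\le\|\Delta z_t\|+\|\Delta x\|$. For a stationary method, $u_t=\|\Delta z_t\|+\|\Delta x\|$ satisfies $u_t\le u_0+a_{\max}\sum_{s<t}u_s$. Thus $u_k\le(1+a_{\max})^ku_0$.

For NAG, let $u_t=\max\{\|\Delta y_t\|,\|\Delta y_{t-1}\|,\|\Delta x\|\}$, with $y_{-1}=0$. Then $\|\Delta z_t\|\le3u_t$, so $u_{t+1}\le7u_t$. ∎

*Proof of Lemma 3.2.* Solving the recursion gives $a_j=a_\infty-\chi\beta^{j-1}$, where
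$$a_\infty=\frac{\phi}{1-\beta},\qquad \chi=\phi\Bigl(\frac{\beta}{1-\beta}-\nu\Bigr)\ge0.$$
These weights lie in $[\phi,a_\infty]$, and
$$\hat a(\omega)=a_\infty\frac{\omega}{1-\omega}-\chi\frac{\omega}{1-\beta\omega}.$$
In the unit disc, $\operatorname{Re}\frac{\omega}{1-\omega}>-\frac12$ and $\bigl|\frac{\omega}{1-\beta\omega}\bigr|\le\frac1{1-\beta}$. Take $\omega=\varrho e^{i\vartheta}$, and let first $\varrho\to1$ and then $\vartheta\to0$. This shows that
$$\inf_{|\omega|<1}\operatorname{Re}\hat a(\omega)=-\frac{a_\infty}2-\frac{\chi}{1-\beta}.$$
Substituting into (2) proves the lemma. ∎

## B Approximation Ability

In B.1–B.4, constants $C$ depend only on $\phi$, and $n\ge8$ is sufficiently large. Set
$$\theta=\phi/18,\qquad q=1/n,\qquad r=1-q,\qquad \langle j\rangle=\min\{|j|,n\}.$$
We construct $\widetilde E=\phi E=\frac{q^2}2\|y\|^2+\widetilde W$. On this function NAG has step size $1$ and momentum $(1-q)/(1+q)$. If $\widetilde W$ is jointly convex and $9\theta$-smooth, then $W=\widetilde W/\phi$ is $\frac12$-smooth. Since $\mu=q^2/\phi<\frac12$, the energy $E$ is then admissible.

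### B.1 Response to a force

Call $z_t$ the *position* and $F_t=-\nabla_y\widetilde W(x,z_t)$ the *force* at time $t$. With $y_{-1}=0$, NAG reads
$$y_{t+1}=2ry_t-r^2y_{t-1}+F_t .$$
Therefore
$$y_t=\sum_{s<t}(t-s)r^{t-s-1}F_s,\qquad z_t=\sum_{s<t}a_{t-s}F_s,\qquad a_j:=\frac{(j+1)r^{j-1}}{1+q}\quad(j\ge1). \tag{7}$$
Put $a_j=0$ for $j\le0$. We use three facts:
$$0\le a_j\le2n,\qquad |a_i-a_j|\le2\langle i-j\rangle,\qquad a_j\ge j/10\quad(1\le j\le2n). \tag{8}$$
The first follows from $jr^{j-1}\le\sum_{i<j}r^i\le n$. For the second, note that $a_1\le2$ and that for $j\ge1$,
$$a_{j+1}-a_j=\frac{r^{j-1}(1-(j+2)q)}{1+q}\in[-2,1].$$
Combine this with the first fact. The third follows from $r^{n-1}\ge1/e$ and $r/(1+q)\ge7/9$.

A constant force $1/n$ produces the positions $h_t=\frac1n\sum_{j=1}^ta_j$, which increase from $0$ to the limit $n$. For integers $\tau\in[n/2,n]$ and $t\ge0$,
$$\tfrac1{40}\langle t-\tau\rangle\le|h_t-h_\tau|\le2|t-\tau|. \tag{9}$$
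The upper bound is immediate from (8). For the lower bound when $t<\tau$, the indices $t+1,\dots,\tau$ have average at least $n/4$. When $t>\tau$, the first $\langle t-\tau\rangle$ indices after $\tau$ lie in $[n/2,2n]$. In both cases apply the third fact in (8).

### B.2 Timers

Let $\varepsilon=\theta/1600$ and $\delta=\varepsilon/80$. A *timer* with firing time $\tau\in[n/2,n]$ and strength $V>0$ consists of two variables $u,v$. It contributes
$$-\frac Vn(u+v)+\frac\theta2(u-Vh_{\tau-1})_+^2$$
to $\widetilde W$. We call the second term its *wall*. Its *signal* is the affine function
$$\ell=\tfrac12\bigl[(u-Vh_\tau)-(1-\varepsilon)(v-Vh_\tau)\bigr],$$
which satisfies $\|\nabla\ell\|\le1$.

**Lemma B.1.** *Suppose that the only additional force on a timer is $-\pi\nabla\ell$ at time $\tau$, where $0\le\pi\le V$. Then its signal, evaluated at the position at time $t$, satisfies*
$$\ell_\tau=0,\qquad \ell_t\le-\delta V\langle t-\tau\rangle\quad\text{for all }t\ge0.$$

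*Proof.* By homogeneity we may take $V=1$. Write $u_t,v_t$ for the positions.

*Times $t\le\tau$.* The wall exerts no force before time $\tau$, so $u_t=v_t=h_t$. Hence $2\ell_t=\varepsilon(h_t-h_\tau)$, and (9) gives the claim.

*Times $t=\tau+j$ with $1\le j\le n$.* Apart from the constant force, all forces on $u$ are nonpositive and all forces on $v$ are nonnegative. The wall force at time $\tau$ has magnitude $\theta(h_\tau-h_{\tau-1})\ge\theta/40$. The weights in (7) are nonnegative, so for every $j\ge1$,
$$v_t\ge h_t,\qquad u_t\le h_t-\tfrac{\theta}{40}a_j .$$
For $j\le n$, (8) and (9) give
$$2\ell_t\le2\varepsilon j-\theta j/400=-2\varepsilon j.$$

*Times $t>\tau+n$.* From time $\tau+1$ on, the variable $u$ follows NAG on the nonnegative, convex, $1$-smooth function
$$U(u)=\tfrac{q^2}2(u-n)^2+\tfrac\theta2(u-h_{\tau-1})_+^2.$$
Let $\bar u_t$ denote its $y$-iterate. The standard inequality for a gradient step gives
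$$U(\bar u_{t+1})+\tfrac12(\bar u_{t+1}-\bar u_t)^2\le U(\bar u_t)+\tfrac12(u_t-\bar u_t)^2\le U(\bar u_t)+\tfrac12(\bar u_t-\bar u_{t-1})^2 .$$
We have $\bar u_\tau=h_{\tau-1}-U'(h_{\tau-1})$ and $\bar u_{\tau+1}=h_\tau-U'(h_\tau)-\pi/2$. Both are within $5$ of $h_{\tau-1}\in[0,n]$. The right side is therefore bounded by an absolute constant at $t=\tau+1$, and hence at all later times.

This bounds both $(\bar u_t-h_{\tau-1})_+$ and $|\bar u_t-\bar u_{t-1}|$ by $C$. Thus $u_t\le h_\tau+C$. Using $v_t\ge h_t$ and (9), we obtain for large $n$
$$2\ell_t\le C-(1-\varepsilon)n/40\le-n/80. \qquad∎$$

### B.3 Gates

**Lemma B.2.** *For each nonempty closed convex set $\mathcal C$ there is a convex, $2$-smooth function $\Gamma_{\mathcal C}(\xi,\ell)$ such that*

- *$\nabla\Gamma_{\mathcal C}(\xi,\ell)=0$ whenever $\operatorname{dist}(\xi,\mathcal C)+\ell\le0$;*
- *$\nabla\Gamma_{\mathcal C}(\xi,0)=\bigl(\sigma_{\mathcal C}(\xi),\|\sigma_{\mathcal C}(\xi)\|\bigr)$.*

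*For a ReLU one can take $\frac12(\xi+b+\ell)_+^2$. For a scalar linear unit one can take $\frac12(\xi+b+\ell)_+^2+\frac12(-\xi-b+\ell)_+^2$.*

*Proof.* Take the squared distance to the closed convex set
$$\{(\xi,\ell):\operatorname{dist}(\xi,\mathcal C)+\ell\le0\}.$$
It is convex and $2$-smooth, and it has the first property.

Let $\sigma=\sigma_{\mathcal C}(\xi)\ne0$. The point $(\xi-\sigma/2,-\|\sigma\|/2)$ lies on the boundary of this set, with outer normal $(\sigma,\|\sigma\|)$. It is therefore the projection of $(\xi,0)$, which gives the second property. The case $\sigma=0$ is covered by the first property. The two explicit formulas are checked by differentiation. ∎

### B.4 Proof of Theorem 4.1

**Amplitudes and times.** Let $G=\lceil\log_2(2NHP)\rceil$ and $J=D+G+1$. Append $G+1$ identity layers, each consisting of one linear unit, so that $s_j=f(x)$ for $D\le j\le J$. Put $\rho_*=120/(\theta n)^2$ and define
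$$\rho_J=\frac{3}{\theta n},\qquad \rho_{D+i}=2^{i-G}\rho_*\quad(0\le i\le G),\qquad \rho_{j-1}=\rho_j\max\{1,\|A_j\|\}\quad(1\le j\le D).$$
Then $\rho_0\le\rho_*/(2NH)\le1$.

Layer $j$ fires at time
$$t_j=\lceil n/2\rceil+(j-1)\lceil20/\theta\rceil\quad(j<J),\qquad t_J=n.$$
The hypothesis on $n$ ensures that $t_{J-1}\le3n/4$. Set
$$B_1=\rho_1A_1,\qquad B_j=\frac{\rho_j}{\theta\rho_{j-1}\,a_{t_j-t_{j-1}}}A_j\quad(j\ge2).$$
By (8), the factor $\theta a_{t_j-t_{j-1}}$ is at least $2$ for $j<J$ and at least $\theta n/40$ for $j=J$. Hence $\|B_j\|\le1$ for all $j$.

Let $e_j=\rho_jH$ for $1\le j\le D$, let $e_j=\rho_j$ for $D<j\le J$, and let $e_0=e_{J+1}=0$. Then $\rho_j\|s_j\|\le e_j$ for $1\le j\le J$.

**The energy.** Introduce a register $w_j$ of the same dimension as $s_j$, for $1\le j\le J$. Write $w_0=x$ and
$$\xi_j=B_jw_{j-1}-w_j.$$
Give each unit of layer $j$ its own timer, with firing time $t_j$ and strength
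$$V_j=2(e_{j-1}+e_j+e_{j+1})/\delta .$$
For a unit with set $\mathcal C$, add the gate $\theta\,\Gamma_{\rho_j\mathcal C}(\xi,\ell)$. Here $\xi$ is the unit's block of $\xi_j$ and $\ell$ is the signal of its timer. Let $\widetilde W$ be the sum of all timer and gate terms.

The linear part of the map from $(x,y)$ to the list of all gate arguments has norm at most $2$. The gates together are thus $8\theta$-smooth, and the walls together are $\theta$-smooth. So $E$ is admissible. For scalar ReLU and linear units, each unit contributes three variables and at most three squared ReLUs, which gives (4).

**The trajectory.** First consider a modified run in which each gate acts only at its firing time. We claim that at time $t_j$ the gates of layer $j$ exert

- the force $\theta\rho_js_j$ on $w_j$, and
- the force $-\theta\rho_jB_j^\top s_j$ on $w_{j-1}$, if $j\ge2$.

We use induction on $j$. At time $t_j$, no force has yet acted on $w_j$, so its position is $0$. For $j\ge2$, (7) and the induction hypothesis give
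$$w_{j-1}(t_j)=a_{t_j-t_{j-1}}\theta\rho_{j-1}s_{j-1}.$$
Thus $\xi_j(t_j)=\rho_jA_js_{j-1}$, and this also holds for $j=1$. The signals of layer $j$ are zero at time $t_j$. Since
$$\sigma_{\rho_j\mathcal C_j}(\rho_jA_js_{j-1})=\rho_js_j,$$
the claim follows from Lemma B.2.

The same lemma shows that each timer of layer $j$ receives a force $-\pi\nabla\ell$ with $0\le\pi\le\theta e_j\le V_j$. So Lemma B.1 applies to every timer.

Each register receives at most two impulses. By (8), for all times $t,t'$,
$$\|w_j(t)-w_j(t')\|\le2\theta(e_j+e_{j+1})\langle t-t'\rangle .$$
Consequently, for $t\ne t_j$,
$$\operatorname{dist}(\xi_j(t),\rho_j\mathcal C_j)\le e_j+2\theta(e_{j-1}+2e_j+e_{j+1})\langle t-t_j\rangle\le\delta V_j\langle t-t_j\rangle .$$
The same bound holds for each unit's block. By Lemmas B.1 and B.2, the gradient of every gate vanishes along the modified run at all times other than its firing time. By induction on $t$, the modified run is the true run of NAG.

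**The output.** The last register receives only the force $3f(x)/n$ at time $n$. By (7), its $y$-iterate at step $k$ is
$$3\,\frac{(k-n)_+}{n}\,r^{k-n-1}f(x).$$
Let $R$ select this register and divide by $3r^{n-1}\ge1$. This proves (3).

**The scale.** At $y=0$, only the linear terms of the timers have nonzero gradient. Hence
$$M=n\Bigl(2\sum_{\text{units}}V^2\Bigr)^{1/2}.$$
For $j\le D+1$ we have $e_j\le\rho_*/N$, so the $N$ original units contribute at most $C\rho_*^2$ to the sum. Layers $D+1,\dots,J-2$ also contribute at most $C\rho_*^2$, by geometric summation. The last two units contribute at most $C/n^2$. Thus $M\le C$.

**The minimizer.** The function $\widetilde E(x,\cdot)$ is $q^2$-strongly convex and $1$-smooth, so NAG converges to its minimizer [18]. All gate gradients vanish for $t>n$, and therefore also at the limit. The limit is thus the unique stationary point of the energy with the gates removed. That energy does not involve $x$. ∎

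### B.5 Two representation lemmas

**Lemma B.3.** *Every target $f$ is computed by a network with $D=N=2$, $H\le5$ and $P=3\Lambda(f)$.*

*Proof.* Put $g=f/\Lambda(f)$ and define
$$A_1x=(0,3x,0),\qquad s(x)=\Bigl(\sqrt{16+2\|x\|^2-\|g(x)\|^2},\ x,\ g(x)\Bigr).$$
Each of the three blocks of $s$ is $1$-Lipschitz, and $\|s(x)\|^2=16+3\|x\|^2$.

Let $\mathcal C$ be the closed convex hull of the points $c(x)=A_1x-s(x)$. Polarization gives
$$\langle s(x),c(x')-c(x)\rangle=\tfrac12\bigl(\|s(x')-s(x)\|^2-3\|x'-x\|^2\bigr)\le0.$$
So $c(x)$ is the projection of $A_1x$ onto $\mathcal C$, and $\sigma_{\mathcal C}(A_1x)=s(x)$. A linear layer now multiplies the last block by $\Lambda(f)$. ∎

The next lemma is the interpolation criterion of [13]. We include a proof because our index sets may be infinite.

**Lemma B.4.** *Suppose that a family of points $z_i$, vectors $g_i$ and numbers $v_i$ satisfies*
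$$S_{ij}:=v_i-v_j-\langle g_j,z_i-z_j\rangle-\tfrac1{2K}\|g_i-g_j\|^2\ge0\quad\text{for all }i,j.$$
*Then some convex $K$-smooth function has gradient $g_i$ at $z_i$ for every $i$.*

*Proof.* Define
$$\psi(u)=\sup_j\Bigl\{v_j+\langle g_j,u-z_j\rangle+\tfrac1{2K}\|g_j\|^2\Bigr\}.$$
At $u_i=z_i-g_i/K$, the $j$-th term equals $v_i-S_{ij}-\|g_i\|^2/(2K)$. The supremum is therefore attained at $j=i$, and $g_i\in\partial\psi(u_i)$. The Moreau envelope $\min_u\{\psi(u)+\frac K2\|z-u\|^2\}$ has the required properties. ∎

We call $S_{ij}$ the *slack*. It is additive over orthogonal blocks of variables.

### B.6 Proof of Theorem 4.2

All lower bounds follow from Lemma 3.1. The upper bound in part 1 follows from Lemma B.3 and Theorem 4.1. From now on, $a_j$ denotes the weights of the given stationary method.

**Upper bound in part 2.** Let $\gamma=4a_{\max}/a_{\min}$ and
$$F(x)=\gamma\Bigl(f(x),\sqrt{2-\|f(x)\|^2}\Bigr).$$
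This map has constant norm $\sqrt2\gamma$ and is $\sqrt2\gamma\Lambda$-Lipschitz. Choose
$$k=\lceil16\gamma^2\Lambda^2/a_{\max}\rceil,\qquad \mu=\frac1{2ka_{\max}}\le\frac1{32\gamma^2\Lambda^2}.$$

For $x\in\mathcal X$ and $\alpha\in[0,1]$, prescribe at the point $(x,\alpha F(x))$ the gradient $(x/4,-\mu F(x))$ and the value $\|x\|^2/8-2\mu\alpha\gamma^2$. With $K=\frac12$, the slack is
$$\tfrac1{16}\|\Delta x\|^2-\bigl(\tfrac12\mu\alpha_i+\mu^2\bigr)\|\Delta F\|^2\ge\tfrac1{16}\|\Delta x\|^2-\mu\|\Delta F\|^2\ge0.$$
Lemma B.4 supplies $W$. The resulting energy is admissible and has scale $\sqrt2\gamma$.

By induction, for $t\le k$,
$$z_t=\alpha_tF(x),\qquad \alpha_t=\mu\sum_{s<t}a_{t-s}(1-\alpha_s)\in[0,\tfrac12].$$
In particular, $\alpha_k\ge\mu ka_{\min}/2=1/\gamma$. Selecting the first block and dividing by $\gamma\alpha_k\ge1$ recovers $f$.

**Upper bound in part 3.** We first build an amplifier with time-dependent curvature, and then remove the dependence on time.

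Since (2) fails, there is $0<|\omega_0|<1$ with $\operatorname{Re}\hat a(\omega_0)<-1$. Put $\lambda=-1/\hat a(\omega_0)$. Then $\operatorname{Re}(1/\lambda)>1$, so
$$\eta:=\tfrac12-|\lambda-\tfrac12|>0.$$
Define complex numbers by $\zeta_0=0$ and
$$\zeta_t=a_t-\lambda\sum_{s<t}a_{t-s}\zeta_s\qquad(t\ge1).$$

Let $Z_k=\max_{t\le k}|\zeta_t|$. The power series
$$\bigl(1+\lambda\hat a(\omega)\bigr)\sum_{t\le k}\zeta_t\omega^t-\hat a(\omega)$$
has no terms of degree at most $k$. Its remaining coefficients have modulus at most $a_{\max}(1+kZ_k)$. Evaluating at $\omega_0$ gives
$$1<a_{\max}(1+kZ_k)\frac{|\omega_0|^{k+1}}{1-|\omega_0|}.$$
So $Z_k$ grows exponentially, and we can fix $k=O(\log\Lambda)$ with $|\zeta_k|\ge4\Lambda$.

Identify $\mathbb C$ with $\mathbb R^2$. Any direction in the plane can be mapped to any other by a reflection. Hence, for a suitable reflection $O_t$, the symmetric matrix
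$$Q_t=\tfrac12I+|\lambda-\tfrac12|\,O_t$$
satisfies $Q_t\zeta_t=\lambda\zeta_t$. Its spectrum lies in $[\eta,1-\eta]$.

Define $c_t=\sum_{s<t}a_{t-s}(1-2\mu c_s)$. At $\mu=0$ this sequence is strictly increasing. We can therefore fix $0<\mu\le\min\{\eta,\frac14\}$ for which $c_0,\dots,c_k$ are distinct.

Let $g=f/(4\Lambda)$. In $\mathbb R^2\otimes\mathbb R^p$, set
$$w_t(x)=\zeta_t\otimes g(x),\qquad G_0(x)=-(1,0)\otimes g(x),\qquad G_t(x)=\bigl((Q_t-\mu I)\zeta_t\bigr)\otimes g(x)\quad(t\ge1).$$
For a large number $V$, and for $0\le t<k$ and $x\in\mathcal X$, prescribe
$$\begin{aligned}
\text{point}\quad&\bigl(x,\ w_t(x),\ Vc_t\bigr),\\
\text{gradient}\quad&\bigl(x/4,\ G_t(x),\ V(\mu c_t-1)\bigr),\\
\text{value}\quad&\tfrac18\|x\|^2+\tfrac12\langle G_t(x),w_t(x)\rangle+V^2\bigl(\tfrac\mu2c_t^2-c_t\bigr).
\end{aligned}$$

We check the slack for $K=1-\mu$.

- For two points at time $0$, it is at least $\frac1{16}\|\Delta x\|^2-\|\Delta g\|^2\ge0$.
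- For two points at the same time $t\ge1$, the data come from one convex $K$-smooth quadratic, so the slack is nonnegative.
- For distinct times $s,t$, the last variable contributes $\frac\mu2(1-\mu/K)V^2(c_t-c_s)^2$. The other contributions are bounded uniformly over $\mathcal X$ and do not depend on $V$. A large $V$ makes the total nonnegative.

Lemma B.4 now gives an admissible energy. Its gradient in the middle block is $-(1,0)\otimes g(x)$ at time $0$ and $(\lambda\zeta_t)\otimes g(x)$ at time $t\ge1$. Its gradient in the last variable is $V(2\mu c_t-1)$. By induction,
$$z_t=(w_t(x),Vc_t)\qquad(t\le k).$$
Apply the readout $4\Lambda|\zeta_k|^{-2}\,\zeta_k^\top\otimes I$ to $w_k$. It has norm at most $1$ and returns $f(x)$. ∎

## C Generalization Ability

*Proof of Corollary 5.1.* The unit ball contains a $2/\Lambda$-separated set with at least $(\Lambda/2)^m$ points. Every $\pm1$ labeling of this set extends to a $\Lambda$-Lipschitz function with values in $[-1,1]$. Theorem 4.2 represents all these functions at depth at most $k$, with $\Lambda=c\sqrt k$ for passive methods and $\Lambda=e^{ck}$ otherwise. This gives the lower bounds.

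Conversely, suppose that $\Lambda$-Lipschitz functions shatter a set at margin $1/2$. Using the two opposite labelings of any pair shows that its points are at least $1/\Lambda$ apart. A volume comparison bounds the size of the set by $(1+2\Lambda)^m$. Lemma 3.1 completes the proof. ∎

## D RNN as a Reasoning Layer

*Proof of Proposition 6.1.* Put
$$Z_0=W_1+\tfrac{1+\mu}2W_2,\qquad Z_1=\tfrac{1-\mu}2W_2.$$
Stability says that $\|Z_0+Z_1S\|\le1$ for every symmetric $S$ with $\|S\|\le1$.

If $\|u\|=1$ and $\|v\|\le1$, then some such $S$ maps $u$ to $v$. Hence $\|Z_0u+Z_1v\|\le1$. By convexity this also holds for $\|u\|\le1$. By homogeneity,
$$\|Z_0u+Z_1v\|\le\max\{\|u\|,\|v\|\}\quad\text{for all }u,v.$$

The map $\nabla W-\frac{1-\mu}2\mathrm{id}$ is $\frac{1-\mu}2$-Lipschitz. The gradients in two runs therefore satisfy
$$\Delta\nabla_yE=\tfrac{1+\mu}2\Delta y_t+\tfrac{1-\mu}2v,\qquad \|v\|^2\le\|\Delta y_t\|^2+\|\Delta x\|^2.$$
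It follows that
$$\|\Delta y_{t+1}\|^2\le\|Z_0\Delta y_t+Z_1v\|^2\le\|\Delta y_t\|^2+\|\Delta x\|^2.$$
Summing over $t$ proves the Lipschitz bound. GD with step size $1$ is a stable cell, so Theorem 4.2 gives the matching upper bound on depth. ∎

## E Boolean Tasks

*Proof of Theorem 7.1, part 1.* We first bound the iterates. By Herglotz's theorem [15], the entries of $T$ are the Fourier coefficients of a positive measure on the unit circle. Its mass at the point $1$ is the Cesàro limit of the $a_j$, which is at least $a_{\min}$. Hence, for every finite sequence $g$,
$$\mathcal T(g)\ge a_{\min}\Bigl\|\sum_tg_t\Bigr\|^2 .$$

Let $g_t$ be the gradients in one run, and let $y^\circ$ be the minimizer, so that $\|y^\circ\|\le M$. Cocoercivity gives $\|g_t\|^2\le\langle g_t,z_t-y^\circ\rangle$. By (5), $\mathcal T(g)\le2M\|\sum_tg_t\|$. The two inequalities imply $\mathcal T(g)\le4M^2/a_{\min}$ for every initial segment of the run. By (6),
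$$\|z_t\|^2\le8M^2/a_{\min}\quad\text{for all }t. \tag{10}$$

Now compare the runs on $x$ and $x^i$, with positions $z,z'$ at a given time. Write $\Delta g=d_0+d_1$, where $d_1$ comes from $E_i$ and $d_0$ from the terms common to both energies. Use the notation $\|u\|_Q^2=u^\top Qu$.

The common terms have curvature at most $I-H_i$. Cocoercivity, together with $\nabla_yE_i(\cdot,0)=0$, gives
$$\|d_0\|^2_{(I-H_i)^{-1}}\le\langle d_0,\Delta z\rangle,\qquad \|d_1\|_{H_i^{-1}}\le\|z\|_{H_i}+\|z'\|_{H_i}.$$
By Cauchy–Schwarz,
$$\|\Delta g\|^2\le\|d_0\|^2_{(I-H_i)^{-1}}+\|d_1\|^2_{H_i^{-1}}.$$
Combining these bounds,
$$\|\Delta g\|^2-\langle\Delta g,\Delta z\rangle\le2\bigl(\|z\|_{H_i}+\|z'\|_{H_i}\bigr)^2\le4\bigl(\|z\|_{H_i}^2+\|z'\|_{H_i}^2\bigr).$$

Apply (5) and (6) to the difference of the runs, average over $x$, and sum over $i$. Since $\sum_iH_i\preceq I$, (10) yields
$$\sum_i\mathbb E\|z_k(x)-z_k(x^i)\|^2\le32\sum_{t<k}\mathbb E\|z_t(x)\|^2\le256\,kM^2/a_{\min}.$$
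The readout does not increase distances. For a $\pm1$-valued parity of all bits, the sum in the theorem equals $4m$. ∎

*Proof of Theorem 7.1, part 2.* Use the features $x/\sqrt m$, and let the first layer copy them with $m$ scalar linear units. Any $\pm1$-valued function of these features is $2\sqrt m$-Lipschitz. Lemma B.3 completes a network with $D=3$, $N=m+2$, $H\le5$ and $P\le6\sqrt m$. Theorem 4.1 gives depth $O(\log2m)$ and scale $O(1)$.

In that construction, only the $i$-th gate of the first layer involves $x_i$, and its gradient vanishes at $y=0$. Each gate and wall has a constant quadratic curvature bound in $y$, and these bounds sum to at most $\frac12I$. Since $\mu<\frac12$, we can add small multiples of $I$ to make them positive definite. So the energy is local.

For a parity, follow the first layer by a binary tree of the operations
$$|u-v|=(u-v)_++(v-u)_+,$$
padding with zeros as needed. Finish with an affine map from $\{0,1/\sqrt m\}$ to $\{\pm1\}$. This network has $D=O(\log2m)$, $N=O(m)$, $H=1$ and $P=(2m)^{O(1)}$. The last part of Theorem 4.1 gives the claim. ∎
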